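\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Lm}{\Lambda^{\mathrm{m}}}
\newcommand{\mk}{\leftrightarrow}

\begin{document}
\title{When Do Memoryless Mechanisms Suffice for Private Two-Agent Interaction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents with correlated memoryless data communicate for $K$ rounds. Each estimates the other's public data, while the leakage of hidden private features is kept small. Moraffah and Sankar state a single-letter formula for the resulting leakage-distortion region, according to which memoryless mechanisms are optimal. This paper shows that block mechanisms can do strictly better, and replaces that statement with three results. (i) For $K\ge2$ and a given law of the public data, the formula holds for all private features and distortion measures if and only if the public data are independent given their common part or their support graph is a forest. For every other law it can overstate the leakage due to communication by an unbounded factor. (ii) Its additive error in sum leakage is at most Wyner's common information minus the mutual information of the public data, and the coefficient one in this bound is optimal. (iii) Under an explicit correlation condition, the optimal leakage per unit of utility at high privacy is determined exactly, and equals that of a trusted mediator. The main tool is an oblivious transfer protocol that reveals almost nothing about the private features of the samples it consumes. Finally, under log-loss distortion and with enough rounds, the formula is shown to fail on the binary source studied by Moraffah and Sankar, for every crossover probability in $(0,1/2)$.
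\end{abstract}

\begin{IEEEkeywords}
Interactive privacy, leakage-distortion region, common information, oblivious transfer, log-loss distortion.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{uppose} that two neighboring utilities exchange meter readings. Each wants a good estimate of the other's readings, and each wants to hide an internal state that could be inferred from its own. They can randomize the readings one at a time, or they can process a long record jointly. If the readings are independent over time and communication is free, it is natural to expect that joint processing gains nothing.

The main theorem of Moraffah and Sankar \cite[Theorem 1]{MS} makes this assertion for every finite source and every number of rounds. We show that it is false in general. The correlation between the two records is a cryptographic resource. The agents can spend it at some positions in order to disclose data selectively at others, without the sender learning what was selected. We determine the laws of the public data for which this can help, bound how much it can help, and compute the true tradeoff at high privacy for a broad class of sources.

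\subsection{Related Work}
One-way tradeoffs between distortion and the leakage of a hidden feature are studied in \cite{Yam,SRP}. The log-loss version is the privacy funnel \cite{PF}, whose slope at the origin is analyzed in \cite{PIC}. When the private and public data coincide, the interactive region follows from the converse arguments of two-way source coding \cite{Kaspi,MI}.

Closest to our question are two papers on secure computation. Data \textit{et al.} \cite{DKRP} show that blocks do not enlarge the class of securely computable functions when entire inputs and outputs must be hidden. Kurri and Prabhakaran \cite{KP} hide only functions of the inputs, and prove such an equivalence for a single transmission. The model of \cite{MS} combines partial hiding with interaction, and in this combination we find that blocks help.

Our bounds involve the common information of G\'acs and K\"orner \cite{GK} and that of Wyner \cite{Wyner}. Their differences from mutual information appear in the bounds on secure sampling in \cite{PP}, from which we take the term \emph{resolvable}. Our converse combines two known devices: conditioning on a variable that makes the inputs independent \cite{BJKS}, and treating past and future positions differently \cite{Kaspi,BR}.

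It is well known that noisy correlations yield oblivious transfer \cite{CK,Kilian,NW}, and leaky correlations are treated in \cite{GIMS}. Those results protect the inputs to the transfer. In our problem the consumed samples carry private features too, and their leakage could outweigh the benefit of the transfer. Making it negligible is our main technical step. We build on Maurer's repetition protocol for key agreement \cite{Maurer}, and use Beaver's precomputed transfer \cite{Beaver} in one example.

\subsection{Our Contributions}
Section~\ref{sec:model} states the exact criterion for the single-letter formula (Theorem~\ref{thm:main}) and gives a sharp converse that is valid for every source (Theorem~\ref{thm:conv}). Section~\ref{sec:med} determines the high-privacy tradeoff under a correlation condition (Theorem~\ref{thm:slope}). Section~\ref{sec:log} uses this to complete the proof of Theorem~\ref{thm:main}. Section~\ref{sec:ill} treats the binary source of \cite{MS}, and Section~\ref{sec:con} concludes. We do not determine the entire region for every source.

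\textit{Notation}: Logarithms are natural. Throughout, $\{i,j\}=\{1,2\}$. We write $\KL$ for relative entropy, $\kl$ for its binary version, and $q*p=q(1-p)+p(1-q)$. We use the standard inequalities $\KL\le\chi^2$ and
\begin{equation}\label{eq:var}
I(A;Z|B)\le \E\,\KL(P_{Z|A,B}\|Q_{Z|B})\quad\text{for every kernel }Q_{Z|B}.
\end{equation}

\section{System Model and Tradeoff Region}\label{sec:model}
The source produces $n$ i.i.d.\ letters, each distributed as a finite-valued tuple $(X_1,Y_1,X_2,Y_2)$. Every symbol of $\mathcal X_1$ and $\mathcal X_2$ has positive probability. Agent $i$ holds the public data $X_i^n$. The private features $Y_i^n$ are hidden.

A $K$-round mechanism produces finite-valued messages $M=(M_1,\dots,M_K)$. Agent 1 speaks in odd rounds and agent 2 in even rounds. Each message is a random function of the speaker's public data and the earlier messages. Agent $i$ then computes $\hat X_j^n$ from $(M,X_i^n)$. The distortion measures are $d_j:\mathcal X_j\times\hat{\mathcal X}_j\to[0,\infty)$, with $\hat{\mathcal X}_j$ arbitrary. Log-loss is the case in which $\hat x$ is a positive pmf and $d_j(x,\hat x)=-\log\hat x(x)$. The mechanism achieves $(L_1,L_2,D_1,D_2)$ if, for $j=1,2$,
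\begin{equation}
\frac1n I(Y_j^n;M,X_i^n)\le L_j,\qquad \frac1n\sum_{k=1}^n\E\, d_j(X_{jk},\hat X_{jk})\le D_j .
\end{equation}

Let $\mathcal R_K$ be the closure of the set of tuples achieved for some $n$. Concatenating independent blocks shows that this agrees with the definition by limits in \cite{MS}. Let $\mathcal S_K$ be the closure of the set achieved with $n=1$, that is, by memoryless mechanisms. This is the single-letter region of \cite{MS}: the leakages are $I(Y_j;U^K,X_i)$, where $U^K$ is generated by $P_{U_1|X_1}P_{U_2|U_1,X_2}\cdots$, as in the set $\mathcal P^A_K$ of that paper. We omit the cardinality bounds, which can only enlarge $\mathcal S_K$. Theorem 1 of \cite{MS} asserts that $\mathcal R_K=\mathcal S_K$.

Let $D_j^0$ be the infimum of the distortion in estimating $X_j$ from $X_i$ alone. The sum leakage that communication must add in order to lower the distortions by $(\Delta_1,\Delta_2)$ is
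\begin{equation}
\Lambda_K(\Delta_1,\Delta_2)=\inf\{L_1+L_2\}-I(Y_1;X_2)-I(Y_2;X_1),
\end{equation}
where the infimum is subject to $(L_1,L_2,D_1^0-\Delta_1,D_2^0-\Delta_2)\in\mathcal R_K$. Define $\Lm_K$ in the same way from $\mathcal S_K$.

\begin{rem}\label{rem:coins}
The agents may keep independent private coins $\omega_1,\omega_2$ across rounds and use them in decoding. Indeed, the indicator of any partial transcript is a function of $(x_1^n,\omega_1)$ times a function of $(x_2^n,\omega_2)$. Given $X_i^n$ and that transcript, $\omega_i$ is therefore independent of the other source sequences. So each message has a kernel of the permitted form, and adding $\omega_i$ to the view of agent $i$ changes neither the leakage nor the infimum of the distortion.
\end{rem}

\begin{defn}
The \emph{support graph} of $(X_1,X_2)$ is the bipartite graph on $\mathcal X_1\sqcup\mathcal X_2$ whose edges are the pairs of positive probability. The \emph{common part} $X_0$ is the connected component containing $(X_1,X_2)$. The pair is \emph{resolvable} if $X_1\mk X_0\mk X_2$.
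\end{defn}

\begin{thm}\label{thm:main}
Fix $P_{X_1X_2}$ and $K\ge2$. Then $\mathcal R_K=\mathcal S_K$ for all $P_{Y_1Y_2|X_1X_2}$ and all $d_1,d_2$ if and only if $(X_1,X_2)$ is resolvable or its support graph is a forest.

In every other case there are private features and a constant $c_0>0$ such that, under log-loss distortion,
\begin{equation}\label{eq:sep}
\Lambda_2(0,\Delta)=o(\Delta)\ \text{ as }\Delta\downarrow0,\qquad \Lm_{K'}(0,\Delta)\ge c_0\Delta\ \text{ for all }K'\text{ and }\Delta\ge0 .
\end{equation}
\end{thm}
\begin{IEEEproof}
For a resolvable pair, take $W=W'=X_0$ in Theorem~\ref{thm:conv} below. Since $X_0$ is a function of each $X_i$, both correction terms vanish. Forests are covered by Lemma~\ref{lm:med}. Statement \eqref{eq:sep} is proved in Section~\ref{sec:log}. It gives necessity because $\mathcal R_2\subseteq\mathcal R_K$.
\end{IEEEproof}

\begin{cor}
If $P_{X_1X_2}$ has full support, then for $K\ge2$ the formula holds for all private features and distortion measures if and only if $X_1$ and $X_2$ are independent.
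\end{cor}
\begin{IEEEproof}
The common part is constant, and the support graph is a forest only when one alphabet is a singleton.
\end{IEEEproof}

\subsection{A Converse for Every Source}
Wyner's common information $C(X_1;X_2)$ is the infimum of $I(X_1,X_2;W)$ over finite $W$ with $X_1\mk W\mk X_2$.

\begin{thm}\label{thm:conv}
Let $(W,W')$ be finite variables with $(W,W')\mk(X_1,X_2)\mk(Y_1,Y_2)$, $X_1\mk W\mk X_2$ and $X_1\mk W'\mk X_2$. Put
\begin{align*}
\theta_1&=I(X_1;W'|X_2)+I(X_1;W|X_2,Y_1,W'),\\
\theta_2&=I(X_2;W|X_1)+I(X_2;W'|X_1,Y_2,W).
\end{align*}
If $(L_1,L_2,D_1,D_2)\in\mathcal R_K$, then $(L_1+\theta_1,L_2+\theta_2,D_1,D_2)\in\mathcal S_K$. In particular,
\begin{equation}\label{eq:gap}
\Lambda_K\le\Lm_K\le\Lambda_K+C(X_1;X_2)-I(X_1;X_2).
\end{equation}
For every $K\ge2$, the difference $\Lm_K-\Lambda_K$ can be arbitrarily large, and $C-I$ in \eqref{eq:gap} cannot be replaced by $\beta(C-I)$ for any constant $\beta<1$.
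\end{thm}
\begin{IEEEproof}
The inclusion is proved in Appendix~\ref{app:conv}. For $W=W'$, the chain $X_1\mk W\mk X_2$ gives
\[
\theta_1+\theta_2=I(X_1;W|X_2)+I(X_2;W|X_1)=I(X_1,X_2;W)-I(X_1;X_2),
\]
and \eqref{eq:gap} follows. The last assertion is proved in the next subsection.
\end{IEEEproof}

\begin{rem}
The choice $W=X_1$, $W'=X_2$ gives $\theta_j=H(X_j|X_i,Y_j)$. So the formula also holds whenever these two entropies vanish, which includes the classical case $Y_j=X_j$.
\end{rem}

\subsection{Block Mechanisms Reduce Leakage: Illustration}
Fix $N>4$. Let $\Omega\in\{0,1\}$, $J\in\mathbb Z_N$ and $S=(S_l)_{l\in\mathbb Z_N}\in\mathbb Z_N^N$ be independent and uniform, and put $X_2=(\Omega,S)$.
\begin{itemize}
\item If $\Omega=0$, then $X_1=(0,J,S_J)$ and both private features are constant.
\item If $\Omega=1$, then $X_1=(1,J)$, $Y_1=J$ and $Y_2=(S_l)_{l\ne J}$.
\end{itemize}
Let $d_1=0$. A reconstruction of $X_2$ is a pair $(l,s)$, with distortion $\mathbf 1\{\Omega=1,\,S_l\ne s\}$. The target is $D_2=0$. Taking $W=X_1$ when $\Omega=0$, and $W$ constant otherwise, shows that $C-I\le H(W|X_2)=\frac12\log N$.

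\textit{Block mechanisms}: Both agents know $\Omega^n$. They pair each letter $(J,S)$ having $\Omega=1$ with a letter $(J',S')$ having $\Omega=0$. The expected number of unpaired letters is $O(\sqrt n)$. On each pair they run the protocol of \cite{Beaver}. Agent 1 sends $J-J'$, and agent 2 returns $(S_l+S'_{l-J+J'})_l$. The first message is independent of $(J,S,S')$. From the second, agent 1 recovers $S_J$, while the other entries are masked by independent uniform symbols that it does not know. Hence $\Lambda_2=0$ at the target.

\textit{Memoryless mechanisms}: Let $U$ be the transcript, with any number of rounds, and condition throughout on $\Omega=1$. By the factorization in Remark~\ref{rem:coins}, $J$ and $S$ are independent given $U$. Let $(l_u,s_u)$ maximize $P(S_l=s|U=u)$, with maximum $1-\epsilon_u$. Then $\E\epsilon_U\le2D_2$. Put $\pi=P(J\ne l_U)$. Fano's inequality gives
\begin{align*}
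I(Y_1;U|S)&=I(J;U)\ge(1-\pi)\log N-\log2,\\
I(Y_2;U|J)&\ge\E\big[\mathbf 1\{J\ne l_U\}\,\KL(P_{S_{l_U}|U}\|\unif)\big]\\
&\ge\E\big[\mathbf 1\{J\ne l_U\}\big((1-\epsilon_U)\log N-\log2\big)\big]\ge(\pi-2D_2)\log N-\log2 .
\end{align*}
Add these bounds, multiply by $P(\Omega=1)$, and let $D_2\downarrow0$. This gives $\Lm_K\ge\frac12\log(N/4)$ at the target. Letting $N\to\infty$ proves the last assertion of Theorem~\ref{thm:conv}.

\section{When Can the Agents Match a Mediator?}\label{sec:med}
A trusted mediator sees both public letters and reports privately to each agent. Accordingly, call a finite variable $V$ a \emph{report} if $V\mk(X_1,X_2)\mk(Y_1,Y_2)$. Define
\begin{equation}\label{eq:kappa}
G_j(V)=D_j^0-\inf_{\hat x(\cdot)}\E\,d_j\big(X_j,\hat x(V,X_i)\big),\qquad
\kappa_j=\inf_{V:\,G_j(V)>0}\frac{I(Y_j;V|X_i)}{G_j(V)} .
\end{equation}
Thus $\kappa_j$ is the mediator's least leakage per unit of utility. We set $\kappa_j=\infty$ if no report has positive gain, and use the convention $0\cdot\infty=0$.

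\begin{lm}\label{lm:med}
If a mechanism achieves $(L_1,L_2,D_1,D_2)$, there are reports $V_1,V_2$ such that
\begin{equation}\label{eq:med}
L_j\ge I(Y_j;V_j,X_i),\qquad D_j\ge D_j^0-G_j(V_j),\qquad j=1,2.
\end{equation}
If the support graph is a forest, every tuple of the form \eqref{eq:med} lies in $\mathcal S_2$. In that case $\mathcal R_K=\mathcal S_K=\mathcal S_2$ for all $K\ge2$.
\end{lm}
\begin{IEEEproof}
Let $T$ be an independent uniform index in $\{1,\dots,n\}$, and put $V_j=(T,M,(X_{ik})_{k\ne T})$. This is a report on letter $T$, and $\hat X_{jT}$ is a function of $(V_j,X_{iT})$. Since the $Y_{jk}$ are independent,
\[
I(Y_j^n;M,X_i^n)\ge\sum_k I(Y_{jk};M,X_i^n)=nI(Y_{jT};V_j,X_{iT}).
\]
This proves \eqref{eq:med}.

Now let the graph be a forest, and let the reports be given. For $x\in\mathcal X_i$ and a vertex $z\ne x$, let $\nu_x(z)$ be the neighbor of $x$ on the path from $x$ to $z$. If there is no such path, let it be a fixed neighbor of $x$. Agent $j$ sends a table with one entry for each $x\in\mathcal X_i$. The entries are drawn independently from $P_{V_j|X_i,X_j}(\cdot\,|x,\nu_x(X_j))$.

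The vertices $X_i$ and $X_j$ are adjacent. So $\nu_{X_i}(X_j)=X_j$, and entry $X_i$ is the required report. For $x\ne X_i$, acyclicity gives $\nu_x(X_j)=\nu_x(X_i)$. Given $X_i$, the other entries are therefore independent of the source letter and of that report. The same holds for the table that agent $i$ itself sends. The two tables thus attain \eqref{eq:med}.
\end{IEEEproof}

On graphs with cycles, memoryless mechanisms can fall short of the mediator. We now give a condition under which block mechanisms match it at high privacy. Let $f_1(X_1)$ and $f_2(X_2)$ have mean zero and variance one, and put
\begin{equation}
\sigma=\E[f_1f_2],\qquad \tau_j=\big(\E\big[\E[f_j|X_i,Y_j]^2\big]\big)^{1/2}.
\end{equation}
We take $\sigma>0$. By Cauchy--Schwarz, $\sigma\le\tau_j\le1$. The condition is
\begin{equation}\label{eq:cond}
\tau_1^{K}\tau_2^{K-1}<\sigma^{K}.
\end{equation}
It can be written as $(\tau_1\tau_2/\sigma)^{K-1}<\sigma/\tau_1$. So it holds for some $K\ge2$ exactly when $\tau_1\tau_2<\sigma$, and it then holds for every larger $K$.

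\begin{thm}\label{thm:slope}
Suppose that \eqref{eq:cond} holds for some $f_1,f_2$ and some even $K\ge2$. Let $\alpha_1,\alpha_2\ge0$, with $\alpha_j=0$ if $\kappa_j=\infty$. Then, for all distortion measures and every $K'\ge K+1$,
\begin{equation}\label{eq:slope}
\lim_{\Delta\downarrow0}\frac{\Lambda_{K'}(\alpha_1\Delta,\alpha_2\Delta)}{\Delta}=\alpha_1\kappa_1+\alpha_2\kappa_2 .
\end{equation}
If $\alpha_1=0$, this also holds for $K'=K$.
\end{thm}

The proof uses the following form of oblivious transfer. The \emph{view} $Z_i$ of agent $i$ consists of its public letters, its coins and the transcript.

\begin{defn}
An \emph{$\eta$-transfer} from agent $j$ to agent $i$ is a protocol on a block $(\bX_1,\bY_1,\bX_2,\bY_2)$ of source letters. Agent $i$ has an input $c\in\{0,1\}$, and agent $j$ has an input $s\in\{\pm1\}$. If $c=1$, agent $i$ must output $s$ with probability at least $1-\eta$. There must also be kernels $Q_i,Q_j$ such that, for every fixed $(c,s)$,
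\begin{align}
\E\,\KL\big(P_{Z_i|\bX_i,\bY_j}\,\|\,Q_i(\cdot|\bX_i,cs)\big)&\le\eta,\label{eq:T1}\\
\E\,\KL\big(P_{Z_j|\bX_j,\bY_i}\,\|\,Q_j(\cdot|\bX_j,s)\big)&\le\eta.\label{eq:T2}
\end{align}
\end{defn}
Here $cs$ is the product of the inputs. These divergences are not divided by the block length, and they control the leakage of the private features as well as that of the inputs.

\begin{lm}\label{lm:ot}
Suppose that \eqref{eq:cond} holds for an integer $K\ge2$. For every $\eta\in(0,1)$ there is a $K$-round $\eta$-transfer to the agent who speaks in round $K-1$.
\end{lm}
\begin{IEEEproof}
See Appendix~\ref{app:ot}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:slope}]
Lemma~\ref{lm:med} gives $\Lambda_{K'}(\Delta_1,\Delta_2)\ge\kappa_1\Delta_1+\kappa_2\Delta_2$, which is the lower bound.

By Lemma~\ref{lm:ot}, transfers to agent 1 take $K$ rounds and transfers to agent 2 take $K+1$ rounds. Fix $j$ with $\alpha_j>0$ and a report kernel with $G_j(V)>0$. Extend the kernel arbitrarily outside the support of $(X_1,X_2)$.

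We deliver this report on one source letter by the usual table lookup. Agent $j$ privately draws a table $V_*=(V_x)_{x\in\mathcal X_i}$, with $V_x\sim P_{V|X_i,X_j}(\cdot|x,X_j)$, and writes each entry as a fixed-length string of signs. Let $N$ be the total number of signs. For each sign, the agents run an $\eta$-transfer on a fresh block, all in parallel. Agent $i$ uses $c=1$ exactly for the signs of $V:=V_{X_i}$.

Let bold symbols now collect all $N$ blocks. The products $cs$ are functions of $(X_i,V)$. Given the inputs, the transfers are independent. Applying \eqref{eq:var} to the product of the kernels $Q_i$ gives
\begin{align*}
I(Y_j,\bY_j;\bZ_i|X_i,\bX_i)&\le I(Y_j;V|X_i)+I(Y_j,V_*,\bY_j;\bZ_i|X_i,V,\bX_i)\\
&\le I(Y_j;V|X_i)+N\eta .
\end{align*}
The table is generated from $X_j$ alone and determines all inputs $s$. The kernels $Q_j$ therefore give
\[
I(Y_i,\bY_i;V_*,\bZ_j|X_j,\bX_j)\le I(X_i,Y_i,\bY_i;\bZ_j|X_j,V_*,\bX_j)\le N\eta .
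\]
Agent $i$ recovers $V$ with probability at least $1-N\eta$, and applies a fixed, nearly optimal decoder from \eqref{eq:kappa}. That decoder has finite range, so its distortion is bounded. All other estimates ignore the messages.

The number $N$ does not depend on $\eta$. So for every small $\epsilon>0$ we have a mechanism, on some number $n_j$ of letters, that adds at most $I(Y_j;V|X_i)+\epsilon$ to the total leakage and lowers the total $d_j$-distortion by at least $G_j(V)-\epsilon$.

In a record of length $n$, run this mechanism on $\lceil n\alpha_j\Delta/(G_j(V)-\epsilon)\rceil$ disjoint blocks. Do so for each $j$ with $\alpha_j>0$, and send nothing about the remaining letters. The blocks fit when $\Delta$ is small and $n$ is large. Leakages add over independent blocks, so the upper limit in \eqref{eq:slope} is at most the sum over these $j$ of
\[
\alpha_j\,\frac{I(Y_j;V|X_i)+\epsilon}{G_j(V)-\epsilon}.
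\]
Let $\epsilon\downarrow0$ and optimize each report.
\end{IEEEproof}

\section{Interactive Privacy Funnel: Separation Under Log-Loss Distortion}\label{sec:log}
Under log-loss, $G_j(V)=I(X_j;V|X_i)$. We now prove \eqref{eq:sep}. Assume that $(X_1,X_2)$ is not resolvable and that its support graph contains a cycle.

Choose a vertex $a\in\mathcal X_1$ on the cycle, and let $b,b'$ be its two neighbors on the cycle. Put $\tilde X_2=b$ if $(X_1,X_2)=(a,b')$, and $\tilde X_2=X_2$ otherwise. Let $Y_1$ and $Y_2$ be $X_1$ and $\tilde X_2$, respectively, each passed through an independent erasure channel that keeps its input with probability $\delta>0$.

\subsection{Block Mechanisms}
Consider the operator $f(X_1)\mapsto\E[f(X_1)|X_2]$ between the $L^2$ spaces. It is a contraction, and it preserves the norm of $f$ exactly when $f(X_1)$ is also a function of $X_2$, that is, a function of $X_0$. If all its singular values were $0$ or $1$, we would have $\E[f|X_2]=\E[f|X_0]$ for every $f$, and the pair would be resolvable. So it has a singular value $\sigma\in(0,1)$.

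The corresponding unit singular functions $f_1,f_2$ are orthogonal to the constants and satisfy $\E[f_j|X_i]=\sigma f_i$. Conditioning on whether $Y_j$ is erased gives $\tau_j^2\le\sigma^2+\delta$. Fix $\delta$ so small that $(\sigma^2+\delta)^{3/2}<\sigma^2$. Then \eqref{eq:cond} holds with $K=2$.

On the event $\{X_1=a,\tilde X_2=b\}$, let $V=\mathbf 1\{X_2=b'\}$. Off this event, let $V$ be an independent coin with the same conditional law. Then $V$ is independent of $(X_1,\tilde X_2)$, so $I(Y_2;V|X_1)=0$. On the other hand, $I(X_2;V|X_1)>0$. Hence $\kappa_2=0$, and Theorem~\ref{thm:slope} gives $\Lambda_2(0,\Delta)=o(\Delta)$.

\subsection{Memoryless Mechanisms}
Let $U$ be the transcript of a memoryless mechanism with any number of rounds. It adds $\delta\epsilon$ to the sum leakage, where
\[
\epsilon=I(X_1;U|X_2)+I(\tilde X_2;U|X_1).
\]
It lowers the distortion $d_2$ by at most $I(X_2;U|X_1)$. So it suffices to show that $I(X_2;U|X_1)=O(\epsilon)$. Here and below, implied constants depend only on $P_{X_1X_2}$.

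Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We always have $h^2\le\KL$. If $P/Q$ is bounded by a constant, we also have $\KL(P\|Q)=O(h^2)$, because $(z\log z-z+1)/(\sqrt z-1)^2$ is bounded on bounded subsets of $[0,\infty)$.

For an edge $(x_1,x_2)$, write $P_{x_1x_2}$ for the conditional law of $U$. The definition of $\epsilon$ gives
\begin{align*}
h(P_{x_1x_2},P_{U|X_2=x_2})&=O(\sqrt\epsilon)&&\text{for every edge},\\
h(P_{x_1x_2},P_{U|X_1=x_1})&=O(\sqrt\epsilon)&&\text{for every edge except }(a,b),(a,b'),\\
h(P_{U|X_1=a,\tilde X_2=b},P_{U|X_1=a})&=O(\sqrt\epsilon).
\end{align*}
Thus two edges that meet at a vertex other than $a$ have laws within distance $O(\sqrt\epsilon)$. Going around the cycle yields $h(P_{ab},P_{ab'})=O(\sqrt\epsilon)$. By convexity of $h^2$, both laws are within $O(\sqrt\epsilon)$ of their mixture $P_{U|X_1=a,\tilde X_2=b}$. The second estimate therefore holds for the two excepted edges as well.

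Finally, $P_{x_1x_2}\le P_{U|X_1=x_1}/P(x_2|x_1)$. Hence $I(X_2;U|X_1)=O(\epsilon)$. The resulting linear inequality between leakage and distortion passes to the closure. This proves \eqref{eq:sep} and completes the proof of Theorem~\ref{thm:main}.

\section{Illustration of Results}\label{sec:ill}
The features in Section~\ref{sec:log} were designed for the separation. The formula also fails on the binary source of \cite[Section II-C]{MS}, where each private feature is a noisy copy of its owner's data. There $X_1$ is a uniform bit, $X_2=X_1\oplus N_0$ and $Y_j=X_j\oplus N_j$, with independent $\mathrm{Ber}(p)$ noises $N_0,N_1,N_2$.

\begin{thm}\label{thm:bin}
Consider this source under log-loss distortion, with $0<p<1/2$. For all sufficiently large $K$, and for all $K\ge2$ if $p\ge0.26$,
\begin{equation}
\lim_{\Delta\downarrow0}\frac{\Lambda_K(0,\Delta)}{\Delta}=\kappa:=\frac{\kl(p\,\|\,p*p)}{-\log(1-p)} .
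\end{equation}
In contrast, there is $c_0>0$ such that $\Lm_K(0,\Delta)\ge(\kappa+c_0)\Delta$ for all $K$ and all $\Delta\ge0$.
\end{thm}
\begin{IEEEproof}
Take $f_j=(-1)^{X_j}$, so that $\sigma=1-2p$. The conditional mean $\E[f_j|X_i,Y_j]$ vanishes if $X_i\ne Y_j$. Otherwise it has magnitude $2\sigma/(1+\sigma^2)$, and this case has probability $(1+\sigma^2)/2$. Hence
\[
\tau_1^2=\tau_2^2=\frac{2\sigma^2}{1+\sigma^2}<\sigma,
\]
and \eqref{eq:cond} holds for large $K$. For $K=2$ it reads $8\sigma^2<(1+\sigma^2)^3$, or $\sigma^2<\sqrt5-2$. This holds for $p\ge0.26$.

\textit{The value of $\kappa_2$}: Put $\varphi(q)=\kl(q*p\|p*p)-\kappa\,\kl(q\|p)$. Then $\varphi(0)=\varphi(p)=\varphi'(p)=0$, and
\[
q(1-q)\varphi''(q)=\frac{\sigma^2q(1-q)}{\sigma^2q(1-q)+p(1-p)}-\kappa .
\]
By Rolle's theorem, applied twice, $\varphi''$ vanishes at some $z\in(0,p)$. The right side is strictly increasing in $q(1-q)$. So $\varphi$ is strictly concave on $[0,z]$ and strictly convex on $[z,1-z]$, with $\varphi''(p)>0$. It follows that $\varphi>0$ on $(0,1-z]\setminus\{p\}$.

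The function $\varphi(q)-\varphi(1-q)$ has zero second derivative, vanishes at $1/2$, and is positive at $1-p$. It is therefore positive for $q>1/2$. Thus $\varphi\ge0$ on $[0,1]$, with zeros exactly at $0$ and $p$.

For a law $Q$ of $(X_1,X_2)$, put $q_x=Q(X_2\ne x|X_1=x)$ and $r_x=Q(X_1\ne x|X_2=x)$, and define
\begin{gather*}
g(Q)=\sum_xQ_{X_1}(x)\,\kl(q_x\|p),\qquad \Phi_2(Q)=\sum_xQ_{X_1}(x)\,\varphi(q_x),\\
\Phi_1(Q)=\sum_xQ_{X_2}(x)\,\kl(r_x*p\|p*p).
\end{gather*}
These functions are continuous and nonnegative. If $Q_V$ is the posterior law given a report $V$, then
\begin{equation}\label{eq:post}
G_2(V)=\E g(Q_V),\quad I(Y_2;V|X_1)=\kappa G_2(V)+\E\Phi_2(Q_V),\quad I(Y_1;V|X_2)=\E\Phi_1(Q_V).
\end{equation}
So $\kappa_2\ge\kappa$. For the reverse inequality, let $V=1$ with probability $\epsilon$ when $X_1=X_2$, and let $V=0$ otherwise. Then $q_x=0$ on $\{V=1\}$ and $q_x=p+O(\epsilon)$ on $\{V=0\}$. Hence $G_2(V)=\Theta(\epsilon)$ and $\E\Phi_2(Q_V)=O(\epsilon^2)$. So $\kappa_2=\kappa$, and Theorem~\ref{thm:slope} gives the first claim.

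\textit{Memoryless mechanisms}: Suppose that $\Phi_1(Q)=\Phi_2(Q)=0$. The first equality gives $Q=Q_{X_2}P_{X_1|X_2}$, so both values of $X_1$ have positive mass. The second then gives $q_0,q_1\in\{0,p\}$. If $q_0=0$, then $Q_{X_2}(1)=0$ and $q_1=1$, which is impossible. So $q_0=p$, which forces $Q=P_{X_1X_2}$.

Near this law, $\Phi_2$ is at least a positive multiple of $g$, because $\varphi''(p)>0$. Outside a neighborhood of it, $\Phi_1+\Phi_2$ is bounded away from zero by compactness, and $g$ is bounded. Hence $\Phi_1+\Phi_2\ge c_0g$ everywhere, for some $c_0>0$. The transcript of a memoryless mechanism is a single report seen by both agents, so \eqref{eq:post} gives the second claim.
\end{IEEEproof}

In particular, the log-loss region in \cite[Theorem 6]{MS} is also only an inner bound in general.

\section{Conclusion}\label{sec:con}
Memoryless mechanisms are optimal for all private features and distortion measures exactly when the public data are resolvable or have acyclic support. In general their sum leakage exceeds the optimum by at most $C(X_1;X_2)-I(X_1;X_2)$, and the coefficient in this bound is sharp. When $\tau_1\tau_2<\sigma$, a bounded number of rounds attains the high-privacy tradeoff of a trusted mediator. Our mechanisms use very long blocks and, as in \cite{MS}, assume that the agents follow the protocol. The high-privacy slope when no $f_1,f_2$ satisfy this condition, and the full region for a general source, remain open.

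\appendices
\section{Proof of the Inclusion in Theorem~\ref{thm:conv}}\label{app:conv}
Take a mechanism on $n$ letters that achieves $(L_1,L_2,D_1,D_2)$, and adjoin $(W_k,W'_k)$ to each letter through the given channel. We build a one-letter mechanism with the same number of rounds.

Agent 1 draws a uniform index $T$ and independent samples $W^{T-1}$ and $(W')_{T+1}^n$, and attaches them to its first message. Each agent $i$ places its true letter at position $T$. It fills the earlier positions privately using $P_{X_i|W}$, and the later positions using $P_{X_i|W'}$. By the two Markov chains, the resulting pairs are i.i.d.\ with law $P_{X_1X_2}$. The agents run the given mechanism and output their estimates at position $T$. This is permitted by Remark~\ref{rem:coins}, and it preserves both distortions.

Put $R=(X_2,W')$. The leakage $\tilde L_1$ of the new mechanism satisfies
\begin{align*}
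n\tilde L_1&=\sum_kI\big(Y_{1k};M,W^{k-1},(W')_{k+1}^n,X_{2k}\big)\\
&\le nH(Y_1)-\sum_kH(Y_{1k}|M,R^n,W^{k-1},Y_1^{k-1}).
\end{align*}
By the chain rule, the last sum equals
\[
H(Y_1^n|M,R^n)+H(W^n|M,R^n,Y_1^n)-\sum_kH(W_k|M,R^n,W^{k-1},Y_1^k).
\]
Given $(X_1^n,X_2^n)$, the transcript is independent of the other sequences. Conditioning further on $X_1^n$ therefore shows that the middle term is at least $nH(W|R,Y_1,X_1)$. The subtracted sum is at most $nH(W|R,Y_1)$. Hence
\[
n\tilde L_1\le I(Y_1^n;M,R^n)+nI(X_1;W|X_2,Y_1,W').
\]
Moreover,
\begin{align*}
I(Y_1^n;M,R^n)&\le I(Y_1^n;M,X_2^n)+I\big(X_1^n,Y_1^n,M;(W')^n\,\big|\,X_2^n\big)\\
&\le nL_1+nI(X_1;W'|X_2).
\end{align*}
So $\tilde L_1\le L_1+\theta_1$. Exchanging the agents, exchanging $W$ with $W'$, and reversing the order of the positions in this calculation gives $\tilde L_2\le L_2+\theta_2$ for the same mechanism. Taking closures finishes the proof.

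\section{Proof of Lemma~\ref{lm:ot}}\label{app:ot}
The agents first form very weakly correlated signs. They then take turns amplifying the correlation, keeping the leakage negligible relative to its square. The last two rounds carry out the transfer.

A \emph{generator} is a protocol on a block of source letters, with no other inputs, in which each agent computes a sign $B_i\in\{\pm1\}$ from its view $Z_i$. Put $\bar Z_i=(Z_i,\bY_j)$. The parameters of the generator are
\[
\rho=\E[B_1B_2],\qquad v_i=\E\big[\E[B_i|\bar Z_j]^2\big],\qquad \ell=I(\bY_1;Z_2|\bX_2)+I(\bY_2;Z_1|\bX_1).
\]
By Cauchy--Schwarz, $\rho^2\le v_i\le1$.

\subsection{A Generator Without Communication}
Condition \eqref{eq:cond} gives $\tau_1\tau_2<\sigma\le\tau_j$, so $0<\sigma\le\tau_i<1$. Fix an integer $t\ge1$, and take $N$ disjoint groups of $t$ letters. Let $F_{ik}$ be the product of the values of $f_i$ in group $k$. Let $B_i$ be the sign of $\sum_kF_{ik}$, with ties broken as $+1$.

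The $F_{ik}$ have mean zero and variance one, and $\E[F_{1k}F_{2k}]=\sigma^t$. Resample $\bX_i$ conditionally independently given $(\bX_j,\bY_i)$, and mark the resulting variables with a tilde. Then $\E[F_{ik}\tilde F_{ik}]=\tau_i^{2t}$ and $v_i=\E[B_i\tilde B_i]$.

The signs of a standard Gaussian pair with correlation $z$ have correlation $\frac2\pi\arcsin z$. By the bivariate central limit theorem, $\rho\to\frac2\pi\arcsin\sigma^t$ and $v_i\to\frac2\pi\arcsin\tau_i^{2t}$ as $N\to\infty$. Since $z<\arcsin z<\frac\pi2z$ on $(0,1)$, for every $t$ we can choose $N$ so that
\begin{equation}\label{eq:init}
\tfrac2\pi\sigma^t\le\rho\le\sigma^t,\qquad v_i\le\tau_i^{2t},\qquad \ell=0 .
\end{equation}

\subsection{One Round of Amplification}
Run $m$ independent copies of a generator in parallel, with $m$ odd. Agent $i$ draws a uniform sign $b$ and, as in \cite{Maurer}, sends $u=(bB_{ik})_{k\le m}$. The new signs are $B_i'=b$ and the majority $B_j'=\Maj\big((u_kB_{jk})_k\big)$. Primes denote the new parameters.

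\begin{lm}\label{lm:step}
Suppose that $0<\rho<1$ and $mv_i\le1$. Then $\rho'=\Theta(\sqrt m\,\rho)$, with absolute constants, and
\begin{align}
\E\,\KL(P_{u|\bar Z_j^m}\|\unif)&\le(mv_i)^2,\label{eq:u}\\
\E\big[(\E[B_j'|\bar Z_i^m,b]-b\rho')^2\big]&\le v_j,\label{eq:w}\\
v_i'\le2mv_i,\qquad v_j'\le v_j+\rho'^2,\qquad \ell'&\le m\ell+(mv_i)^2.\label{eq:new}
\end{align}
If $u$ is instead an independent uniform string, then
\begin{equation}\label{eq:null}
\E\big[\E[B_j'|\bar Z_i^m,u]^2\big]\le v_j .
\end{equation}
\end{lm}
\begin{IEEEproof}
We have $B_j'=b\,\Maj(\xi)$, where the $\xi_k=B_{ik}B_{jk}$ are i.i.d.\ signs of mean $\rho$. As a function of their mean $z$, the expected majority vanishes at $0$ and has derivative
\[
m\binom{m-1}{(m-1)/2}2^{-(m-1)}(1-z^2)^{(m-1)/2}.
\]
This is $\Theta(\sqrt m)$ when $mz^2\le1$. Since $m\rho^2\le mv_i\le1$, the estimate for $\rho'$ follows.

Given $\bar Z_j^m$, the $B_{ik}$ are independent with means $\beta_k=\E[B_{ik}|\bar Z_{jk}]$. The $\beta_k$ are i.i.d., with $\E\beta_k^2=v_i$. The conditional density of $u$ with respect to the uniform law is
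\[
\frac12\prod_k(1+\beta_ku_k)+\frac12\prod_k(1-\beta_ku_k)=\sum_{|A|\text{ even}}\ \prod_{k\in A}\beta_ku_k .
\]
Its expected $\chi^2$-divergence is $\sum_{l\ge1}\binom m{2l}v_i^{2l}\le\cosh(mv_i)-1\le(mv_i)^2$. This proves \eqref{eq:u}. The view of agent $i$ gains only an independent coin, so the chain rule and \eqref{eq:var} give the bound on $\ell'$. By Pinsker's inequality and \eqref{eq:var},
\[
v_i'\le2I(b;u|\bar Z_j^m)\le2\,\E\,\KL(P_{u|b,\bar Z_j^m}\|\unif)\le2\sum_k\E\beta_k^2=2mv_i .
\]

Next put $\zeta_k=(\xi_k-\rho)/\sqrt{1-\rho^2}$. Expand $\Maj(\xi)=\sum_Aa_A\prod_{k\in A}\zeta_k$ in the orthonormal product basis, so that $a_\emptyset=\rho'$ and $\sum_Aa_A^2=1$. Conditioning on $\bar Z_i^m$ replaces each $\zeta_k$ by $\E[\zeta_k|\bar Z_{ik}]$. These variables are independent, with mean zero and variance
\[
\frac{v_j-\rho^2}{1-\rho^2}\le v_j .
\]
The variance of $\E[\Maj(\xi)|\bar Z_i^m]$ is therefore at most $\sum_{A\ne\emptyset}a_A^2v_j^{|A|}\le v_j$. This proves \eqref{eq:w} and the bound on $v_j'$.

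For \eqref{eq:null}, repeat the last argument with $\xi_k=u_kB_{jk}$, conditioning on $(\bar Z_{ik},u_k)$. Now both $\xi_k$ and $\Maj(\xi)$ have mean zero.
\end{IEEEproof}

\subsection{The First $K-2$ Rounds}
Put $\gamma=\log(\sigma/(\tau_1\tau_2))>0$. For $\lambda_1,\lambda_2\ge0$, say that a family of generators indexed by $t\to\infty$ has \emph{type} $(\lambda_1,\lambda_2)$ if
\[
\rho=\Theta\big(e^{-t(\gamma+\lambda_1+\lambda_2)}\big),\qquad v_i=O\big(e^{-2t(\gamma+\lambda_j)}\big)\ \ (i=1,2),\qquad \ell=o(\rho^2).
\]
The family \eqref{eq:init} has type $\lambda_i=\log(\tau_i/\sigma)$. Condition \eqref{eq:cond} says that $\lambda_1<(K-1)\gamma$.

Let agent $i$ amplify a family of type $(\lambda_1,\lambda_2)$, using an odd $m=\Theta(e^{2t\mu})$, where
\begin{equation}\label{eq:mu}
0<\mu<\gamma+\lambda_j-\lambda_i .
\end{equation}
Then $mv_i=O(e^{-2t(\gamma+\lambda_j-\mu)})\to0$, so Lemma~\ref{lm:step} applies for large $t$. It gives $\rho'=\Theta(e^{-t(\gamma+\lambda_i+\lambda_j-\mu)})\to0$, and hence
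\begin{equation}\label{eq:ratios}
\frac{m\ell}{\rho'^2}\to0,\qquad
\frac{(mv_i)^2}{\rho'^2}=O\big(e^{-2t(\gamma+\lambda_j-\lambda_i-\mu)}\big)\to0,\qquad
\frac{v_j}{\rho'^2}=O\big(e^{2t(\lambda_j-\mu)}\big).
\end{equation}
If also $\mu\le\lambda_j$, then \eqref{eq:new} shows that the new family has type $\lambda_i'=\lambda_i$, $\lambda_j'=\lambda_j-\mu$.

Suppose that the next speaker $i$ has $\lambda_i<k\gamma$ for an integer $k\ge2$. We claim that one round makes $\lambda_j<(k-1)\gamma$. If this already holds, agent $i$ stays silent. Otherwise choose
\[
\lambda_j-(k-1)\gamma<\mu<\min\{\lambda_j,\ \gamma+\lambda_j-\lambda_i\}.
\]
This interval is nonempty because $k\ge2$ and $\lambda_i<k\gamma$. Any such $\mu$ satisfies \eqref{eq:mu}, which proves the claim.

Start with $i=1$ and $k=K-1$, and apply the claim $K-2$ times. We obtain a family of $(K-2)$-round generators for which the speaker $i$ of round $K-1$ has $\lambda_i<\gamma$.

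\subsection{The Last Two Rounds}
Since $\lambda_i<\gamma$, we may choose $\lambda_j<\mu<\gamma+\lambda_j-\lambda_i$. With the corresponding $m$ and $\rho'$, all three ratios in \eqref{eq:ratios} tend to zero. A \emph{trial} runs $m$ copies of the generator and then proceeds as follows.
\begin{itemize}
\item In round $K-1$, agent $i$ draws a uniform sign $b$. It sends $u=(bB_{ik})_k$ if $c=1$, and an independent uniform string $u$ if $c=0$.
\item In round $K$, agent $j$ returns $w=s\,\Maj\big((u_kB_{jk})_k\big)$.
\end{itemize}

Define $Q_j$ by drawing $Z_j^m$ from its true conditional law given $\bX_j$, drawing $u$ uniformly, and computing $w$. By the chain rule and \eqref{eq:u}, the divergence in \eqref{eq:T2} for one trial is at most
\[
m\ell+(mv_i)^2=o(\rho'^2).
\]

Define $Q_i$ by drawing $Z_i^m$ from its true conditional law given $\bX_i$, producing $b$ and $u$ as in the protocol, and then drawing a sign $w$ with conditional mean $cs\,b\rho'$. This uses the inputs only through $cs$, because $c=|cs|$. The $\chi^2$-divergence between sign laws with means $y$ and $z$ is $(y-z)^2/(1-z^2)$. Using \eqref{eq:w} for $c=1$ and \eqref{eq:null} for $c=0$, the divergence in \eqref{eq:T1} for one trial is at most
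\[
m\ell+\frac{v_j}{1-\rho'^2}=o(\rho'^2).
\]

Run $r=\lceil2\log(1/\eta)/\rho'^2\rceil$ independent trials in parallel, with the same inputs. If $c=1$, the products $bw$ are i.i.d.\ signs of mean $s\rho'$. Agent $i$ outputs the sign of their sum. By Hoeffding's inequality, it errs with probability at most $e^{-r\rho'^2/2}\le\eta$.

For fixed inputs, the divergences add over the trials. Each total is $r\cdot o(\rho'^2)$, which is below $\eta$ for large $t$. This proves Lemma~\ref{lm:ot}.

\end{document}
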